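# PAYING FOR CERTIFICATION WITH DATA: WHAT REFERENCE SAMPLES RECOVER ON A DEPENDENCY GRAPH, AND WHAT THEY CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dependency graph lets a sequential monitor multiply evidence across non-adjacent streams, but it charges for every edge, including edges that carry no dependence. We ask how much of this price can be recovered from $N$ reference samples of the healthy system per monitored round. For every graph on $n$ streams, every product reference law and every alternative respecting the graph, we determine the optimal growth rate over *all* anytime-valid tests, up to an additive $O(n\log n)$ that is independent of the laws and of $N$. The test should delete some vertices and collect at most $\log N$ nats from each remaining component. The worst-case price is therefore a *fragmentation number*: the number of deletions needed to leave components of logarithmic size. On bounded-degree graphs we prove this up to constants, uniformly in $n$, for alphabets of size polynomial in $\log N$. The price per stream can be driven to zero, independently of graph size, exactly on hyperfinite families, and on expanders this takes exponentially many samples. If only a degree bound is known, subexponential data improve the chromatic benchmark for strong signals by a factor of at most about four. Small bets, and Markov graphs in place of dependency graphs, escape these lower bounds.

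## 1 INTRODUCTION

A monitor watching $n$ streams wants to raise an alarm whenever the evidence suffices. It runs a wealth process $M_t$ such that, under every null law,

$$\Pr\big(\exists\, t: M_t\ge 1/\delta\big)\le\delta, \tag{1}$$

and the growth rate of $\log M_t$ under the alternative governs its detection time (Ramdas et al., 2023).

Anonymous (2027) obtain (1) from a dependency graph $D$ by multiplying bets over independent sets. They call the loss against the oracle likelihood ratio the *price of certification*. They compute it for their products on disjoint cliques, where it is largest as the dependence vanishes. They suggest giving up the certificate once the joint law is sufficiently well known, and caution that an estimated graph need not be correct.

Both pieces of advice raise a quantitative question. An operator can sample the healthy system, through a control arm or a shadow deployment. If the streams are in fact independent, how many samples earn the right to treat them so? Low-order checks do not settle this, because the validity of a product depends on rare joint events. This paper answers the question, with converses that apply to every test.

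**Contributions.**

1. **The optimal growth rate on every graph** (§3–§4). An explicit test collects up to $\log N$ nats from each component of an induced subgraph. No test beats it by more than $O(n\log n)$ (Theorem 3).
2. **The price on every bounded-degree graph** (§5.1). A lower bound uniform in $n$ matches the fragmentation number up to constants (Theorem 6). It gives a logarithmic rate on grids, an exponential sample cost on expanders, and a characterisation by hyperfiniteness (Corollary 8).
3. **The limits of estimating the graph** (§5.2). Under a degree bound alone, even $e^{cn}$ samples recover little beyond the chromatic benchmark. A price persists even for binary streams (Theorem 9).
4. **Two cheap cases** (§6). The price per stream is $O(1/N)$ for small bets and $O(N^{-1/2})$ under a Markov graph, on all bounded-degree graphs.

## 2 SETUP

Streams take values in a finite alphabet and are indexed by the vertex set $V$ of $D$, with $|V|=n$. Let $\mathcal P(D)$ be the set of laws under which $x_A$ and $x_B$ are independent whenever $A,B\subseteq V$ are disjoint and joined by no edge. We write $c(U)$ for the set of components of $D[U]$, and $\partial S$ for the set of edges with exactly one end in $S$. Logarithms are natural unless marked otherwise.

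**Monitoring with reference data.** Round $t$ delivers a monitored vector $Y_t$ and $N\ge1$ reference vectors $X_{t,1},\dots,X_{t,N}$. Under the null, all are i.i.d. from an unknown $R\in\mathcal P(D)$. Under the alternative they are independent, with $X_{t,i}\sim P$ and $Y_t\sim Q$. Throughout, $P\in\mathcal P(D)$ has full support. A test may be tuned to $(P,Q)$ but must be valid for every $R$. Define

$$G_N=\inf_{R\in\mathcal P(D)}\big\{\mathrm{KL}(Q\|R)+N\,\mathrm{KL}(P\|R)\big\},\qquad \Lambda_N=\mathrm{KL}(Q\|P)-G_N. \tag{2}$$

The following standard fact identifies $G_N$ as the best certified growth rate, so that $\Lambda_N\ge0$ is the price in nats per round.

**Proposition 1 (Operational meaning).** *Under the alternative, every e-process satisfies $\mathbb E\log M_T\le TG_N$, and every level-$\delta$ test has expected stopping time at least $\log(1/\delta)/G_N$. Some e-process has $\liminf_T T^{-1}\log M_T\ge G_N$ almost surely. The same holds for any closed null class in place of $\mathcal P(D)$.*

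The bound on $\mathbb E\log M_T$ also holds if all $NT$ reference vectors are supplied in advance.

**Fragmentation.** For an integer $k\ge1$, let

$$\varphi_k(D)=\min\{|W|:\text{ every component of }D-W\text{ has at most }k\text{ vertices}\}.$$

Thus $n-\varphi_1(D)$ is the independence number $\alpha(D)$. A family of graphs is *hyperfinite* if $\sup_D\varphi_k(D)/|V(D)|\to0$ as $k\to\infty$.

**A worst case.** Call $P$ *$g$-spread* if $P(x_v\mid x_{V\setminus v})\ge e^{-g}$ for all $v$ and $x$. In the *stuck pair*, $P$ is uniform on $\{0,\dots,q-1\}^V$ and $Q$ fixes every stream at $0$. This $P$ is $(\log q)$-spread, and the oracle rate is $n\log q$.

## 3 BLOCK-CALIBRATED AGGREGATION

Write $r_S=Q_S/P_S$ for the marginal likelihood ratio on $S$, with $r_\varnothing=1$. For one round, set

$$e_C=\frac{(N+1)\,r_C(Y)}{r_C(Y)+\sum_{i=1}^N r_C(X_i)},\qquad E_U=\prod_{C\in c(U)}e_C,$$

with $0/0=0$. Each $e_C$ is a conformal e-value (Vovk, 2020). The data calibrate it within its block, and the graph justifies multiplying across blocks.

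**Theorem 2 (Validity and growth).** *The running product of predictable convex combinations of the $E_U$ is a test supermartingale. Under the alternative,*

$$G_N\ge\mathbb E\log E_U\ge\sum_{C\in c(U)}\Big[\mathrm{KL}(Q_C\|P_C)-\frac{\chi^2(Q_C\|P_C)}{N+1}\Big]. \tag{3}$$

*If $Q\in\mathcal P(D)$ and $P$ is $g$-spread, then for every $k\ge1$,*

$$\Lambda_N\le g\,\varphi_k(D)+\frac{n\,e^{gk}}{kN}. \tag{4}$$

On the corrupted cliques of Anonymous (2027), each $r_C$ is at most the largest value $B$ of the latent Bernoulli likelihood ratio. Hence $\chi^2\le2B\,\mathrm{KL}$, and (3) with $U=V$ recovers a fraction $1-2B/(N+1)$ of the oracle rate, whatever the clique size. That family is therefore easy to certify from data. The difficulty lies in graphs that do not fall apart.

## 4 WHAT DATA BUY: $\log N$ NATS PER COMPONENT

Define

$$\Psi_N(y)=\max_{U\subseteq V}\ \sum_{C\in c(U)}\min\{\log r_C(y),\ \log N\}.$$

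**Theorem 3 (Optimal growth on every graph).** *For every graph $D$, every product law $P$, every $Q\in\mathcal P(D)$ and every $N\ge1$,*

$$\mathbb E_Q\Psi_N-n\log4\ \le\ G_N\ \le\ \mathbb E_Q\Psi_N+n\log(8n)+4 .$$

*The uniform mixture $2^{-n}\sum_UE_U$ achieves the lower bound, whether or not $P$ is a product.*

The error does not depend on the alphabet, the laws or $N$. The theorem is thus first-order exact whenever $\mathbb E_Q\Psi_N\gg n\log n$, and it allows heterogeneous and dependent alternatives.

*Proof sketch.* For the converse we need a law in $\mathcal P(D)$ that is within $O(1/N)$ of $P$ and yet dominates a multiple of $e^{-\Psi_N}Q$. Mixing $P$ with such a measure would destroy the required independences. Instead we attach to each $S\subseteq V$ a ratio $h_S$ of two partition functions, one with capped and one with uncapped likelihood ratios. We centre $h_S$ in each of its coordinates and sum over $S$. Centring makes the marginals consistent, factorisation over components gives independence, and monotonicity in $S$ gives positivity. A term vanishes unless some likelihood ratio exceeds $N$, which gives closeness to $P$. See Appendix A.3. □

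**Corollary 4 (The exact price).** *For the stuck pair with $N=q^k$,*

$$\varphi_k(D)\log q-n\log(8n)-4\ \le\ \Lambda_N\ \le\ \varphi_k(D)\log q+n/k .$$

*In particular, the ratio of oracle to certified growth tends to $n/(n-\varphi_k(D))$ as $q\to\infty$.*

By (4), the stuck pair is asymptotically the worst among $(\log q)$-spread instances. With $q$ reference samples per round the growth multiplier is $\alpha(D)$. Each further factor of $q$ allows one more vertex per component.

**Remark 5 (Two extensions).**

(a) Suppose the null contains only laws that agree with $P$ on every set of at most $k$ streams. Theorem 3 then holds with the cap $\log N$ removed for components of size at most $k$. For the stuck pair and $N=1$, the multiplier is $n-\varphi_k(D)$. So exact knowledge of all pairwise laws raises it only from $\alpha(D)$ to $n-\varphi_2(D)$.

(b) Let $\nu$ be a product law with full support. Suppose $P$ arises from a law in $\mathcal P(D)$ by independently redrawing each stream from $\nu_v$ with probability $\kappa$, and that $P\le\kappa^{-n}\nu$. Theorem 3 holds for this dependent $P$ with $2n\log(1/\kappa)$ added to the right side.

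## 5 WHAT DATA CANNOT BUY

The error in Theorem 3 is too large when the signal is fixed and the graph grows. We now give lower bounds on the price that are uniform in $n$.

### 5.1 Every bounded-degree graph

**Theorem 6 (Fragmentation is necessary).** *Let $D$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Let $q\ge2^{12\Delta}$, $k\ge1$ and $N\le q^{k/4}$. For the stuck pair,*

$$\Lambda_N\ \ge\ \Big(\frac{\varphi_k(D)}{48\Delta}-3n\,q^{-1/(42\Delta)}\Big)\log q .$$

The null law in the proof is generated by independent node and edge shocks, so restricting attention to such mechanisms would not help. It is built from the following linear structure.

**Lemma 7 (Locally uniform, globally redundant).** *Let $D=(V,E)$ have maximum degree at most $\Delta$ and no component with at most $k$ vertices. Let $m\ge2$ be even, and let $(\omega_e)_{e\in E}$ be independent and uniform on $\mathbb F_2^m$. There are integers $0\le\ell_v\le3m\Delta/2$ and linear functions $\sigma_v\in\mathbb F_2^{\ell_v}$ of $(\omega_e)_{e\ni v}$ such that:*

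1. *$(\sigma_v)_{v\in S}$ is jointly uniform whenever all components of $D[S]$ have at most $k$ vertices;*
2. *$\sum_v\ell_v-m|E|\ \ge\ m\big(\varphi_k(D)/8-3\Delta n\,e^{-m/10}\big)$.*

The surplus of output bits over input bits makes the all-zero output more likely than under independence. To hide this, each stream reveals $\sigma_v$ only on a rare set of symbols containing $0$. In a typical reference sample the revealing streams form small clusters, so the sample looks independent. Under the alternative every stream reveals.

**Corollary 8 (Rates and a dichotomy).** *Fix the degree bound $\Delta$.*

1. *If $D$ is connected, $n>4k$, $q\ge(1440\Delta^2k)^{42\Delta}$ and $N=q^k$, the stuck pair satisfies*
$$\frac{\varphi_{4k}(D)}{96\Delta}\log q\ \le\ \Lambda_N\ \le\ 2\varphi_k(D)\log q .$$
*On the grid $[L]^d$ with $n\ge8k$, the fraction of oracle growth lost is $\Theta_d\big((\log_qN)^{-1/d}\big)$.*
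2. *For each $h>0$ there are $q$ and $c>0$ with the following property. If $n\ge2$ and $|\partial S|\ge h|S|$ whenever $|S|\le n/2$, then the stuck pair has $\Lambda_N\ge cn$ for all $N\le e^{cn}$.*
3. *A family is hyperfinite if and only if, for all $g,\varepsilon>0$, a single $N$ gives $\Lambda_N\le\varepsilon n$ for every $D$ in the family, every $g$-spread $P$ and every $Q\in\mathcal P(D)$.*

### 5.2 Estimating the graph

Suppose the operator knows only that some dependency graph of maximum degree at most $\Delta$ is valid. The null is then the union of the corresponding classes $\mathcal P(D)$. Its optimal rate $G_N^\Delta$ is at most $G_N$ for each such $D$.

**Theorem 9 (Exponential data are needed).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. For each $\Delta\ge4$ there is $c>0$ and, for all large $n$, a graph $D$ of maximum degree at most $\Delta$ with*

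$$G_N^\Delta\le G_N\le\frac{(4+\varepsilon)\,n}{\Delta+1}\,\big(g+C_\varepsilon\log\Delta\big)$$

*for all $g>0$, all product laws $P,Q$ with $Q_v\le e^gP_v$, and all $N\le e^{cn}$. The bound persists if the null marginals are known.*

With known marginals, Hölder's inequality over a colouring makes $\prod_v r_v^{1/(\Delta+1)}$ an e-value, as in Janson (2004). It needs neither the graph nor any data, and on the stuck pair it grows at rate $ng/(\Delta+1)$ with $g=\log q$. When $g\gg\log\Delta$, no procedure using subexponential data beats it by more than about a factor of four.

Theorem 9 also applies to binary streams. For fair signs against independent signs of mean $\lambda$, the oracle rate is at least $n\lambda^2/2$, while $G_N=O(n\log\Delta/\Delta)$. Most of the evidence is lost once $\lambda\gg\sqrt{(\log\Delta)/\Delta}$.

## 6 WHEN CERTIFICATION IS CHEAP

**Theorem 10 (Small bets need little data and no graph).** *Let $P$ have a dependency graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Let $L(x)=\prod_v(1+u_v(x_v))$ with $|u_v|\le\lambda\le1/(30\Delta)$. For every $Q$,*

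$$G_N^\Delta\ \ge\ \mathbb E_Q\log\frac{L}{\mathbb E_PL}-\frac{45\Delta\lambda^2n}{N}.$$

If $Q\propto LP$, the first term is the oracle rate. For independent signs of mean $\lambda\le1/(30\Delta)$, the fraction lost is at most $90\Delta/N$, on expanders too.

Anonymous (2027) point out that a Markov graph does not justify multiplying local bets. With reference data, however, it is the cheaper certificate.

**Proposition 11 (Markov graphs).** *Replace $\mathcal P(D)$ by the laws under which each stream is independent of the rest given its neighbours. Suppose $D$ has maximum degree at most $\Delta$ and $P$ is a $g$-spread law in this class. If*

$$\eta:=\sqrt{2g(\Delta+1)e^{g(\Delta+2)}/N}\le1,$$

*then $\Lambda_N\le2\eta n$ for every $Q$.*

## 7 RELATED WORK

The closest work is Anonymous (2027), which extends the multi-stream tests of Bharti et al. (2026) to dependency graphs. Like the inequalities of Janson (2004) and Wang et al. (2014), it uses marginal information and structure, without reference data. Ram & Ramdas (2026) and Degenne & Serré (2026) characterise optimal growth for abstract nulls, and Proposition 1 is a finite-alphabet case of that theory. Our contribution is to evaluate (2). Oh (2026) studies calibration samples for certifying a Gaussian dependence condition. We know of no earlier bound on the sample cost of refining a general dependency graph.

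Several tools are borrowed. The centring in Theorem 3 is the decomposition of Hoeffding (1948), and building extremal dependent laws by inclusion–exclusion goes back to Shearer (1985). Fragmentation and hyperfiniteness are studied by Edwards & Farr (2001) and Elek (2007). A constant close to $4/\Delta$, as in Theorem 9, appears in the fragmentation bounds of Haxell et al. (2008). Lemma 7 uses the graph codes of Tanner (1981) and the rounding of Kleinberg & Tardos (2002). Theorem 10 uses Dobrushin's induction for polymer models; see Scott & Sokal (2005). Efficient learning of Markov fields is well known; see, for example, Brustle et al. (2019).

Lemma 7 also has a coding interpretation. The linear relations among the $\sigma_v$ form a code with checks on edges, and every nonzero codeword occupies more than $k$ vertices. The argument of Bravyi et al. (2010) bounds its dimension by $O_\Delta(m\varphi_k)$. Baspin (2023) attains that bound on Euclidean lattices, with a partial converse on expanders. Lemma 7 attains it on every bounded-degree graph, using $O_\Delta(1+\log(n/\varphi_k))$ bits per vertex.

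## 8 DISCUSSION AND LIMITATIONS

**Discussion.** The independence number describes what a graph certifies from marginal information. The sequence $\varphi_k(D)$ describes how fast data improve on that. A grid and an expander can have the same degree and similar independence numbers, yet need constant and exponential amounts of data respectively. This is a reason to design shared infrastructure with small separators.

**Limitations.** We do not know whether the error in Theorem 3 can be reduced to $O(n)$, and its converse covers only product laws and those of Remark 5(b). Theorem 6 loses constants and has an alphabet-dependent error, so it does not give the grid rate for a fixed alphabet as $N\to\infty$. For binary streams, the range of $\lambda$ between $1/\Delta$ and $\sqrt{(\log\Delta)/\Delta}$ remains open. Optimising over $U$ includes the maximum independent set problem, and we do not address computation.

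## A PROOFS

We use two standard facts. The first is the Gibbs inequality: for $F\ge0$,

$$\mathbb E_\mu\log F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}F. \tag{5}$$

It implies $G_N\ge\mathbb E\log F$ for every one-round e-value $F$. The second is that, in a graph of maximum degree at most $\Delta$, each vertex lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$ (Borgs et al., 2013).

### A.1 PROOF OF PROPOSITION 1

The expression minimised in (2) is the one-round divergence from the alternative to the null law $R$. The first two claims follow from (5) and Wald's lower bound on expected sample size.

For the third, follow Wasserman et al. (2020) and let $M_T$ be the infimum over $R$ of the likelihood ratio of the alternative against $R$. Under each $R$ it is dominated by a test supermartingale. With empirical laws $\hat Q$ and $\hat P$,

$$\tfrac1T\log M_T=\inf_R\{\mathrm{KL}(\hat Q\|R)+N\,\mathrm{KL}(\hat P\|R)\}-\mathrm{KL}(\hat Q\|Q)-N\,\mathrm{KL}(\hat P\|P).$$

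The last two terms tend to zero almost surely. The null class is compact and KL is jointly lower semicontinuous, so the infimum has lower limit at least $G_N$. □

### A.2 PROOF OF THEOREM 2

Under the null, the $N+1$ versions of $e_C$ obtained by letting each observation play the role of $Y$ have equal means, and their sum is at most $N+1$. Hence $\mathbb Ee_C\le1$. Distinct components of $D[U]$ carry mutually independent data, so $\mathbb EE_U\le1$. This proves validity.

Under the alternative, $\mathbb Er_C(X_i)=1$ and $\mathbb Er_C(Y)=1+\chi^2(Q_C\|P_C)$. Jensen's inequality gives

$$\mathbb E\log e_C\ge\mathrm{KL}(Q_C\|P_C)-\log\Big(1+\frac{\chi^2(Q_C\|P_C)}{N+1}\Big),$$

and (3) follows.

For (4), let $W$ attain $\varphi_k(D)$ and put $U=V\setminus W$. Spreadness implies $P(x_A\mid x_B)\ge e^{-g|A|}$ for disjoint $A,B$. Both laws factorise over $c(U)$, so by the chain rule

$$\sum_{C\in c(U)}\mathrm{KL}(Q_C\|P_C)=\mathrm{KL}(Q_U\|P_U)\ge\mathrm{KL}(Q\|P)-g|W|.$$

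Finally, $\chi^2(Q_C\|P_C)\le e^{g|C|}-1\le|C|e^{gk}/k$ by convexity. □

### A.3 PROOF OF THEOREM 3

**Lower bound.** Condition on $Y$ and let $U$ attain $\Psi_N(Y)$. For each $C\in c(U)$, Jensen's inequality gives

$$\mathbb E[\log e_C\mid Y]\ge\log\frac{(N+1)r_C(Y)}{r_C(Y)+N}\ge\log\min\{r_C(Y),N\}-\log2 .$$

There are at most $n$ components, and the mixture is at least $2^{-n}E_U$. The bound follows.

**Upper bound.** Put $\epsilon=1/(4n)$. For $S\subseteq V$, define the following functions of $x_S$:

$$A_S=\sum_{U\subseteq S}r_U,\qquad B_S=\sum_{U\subseteq S}\ \prod_{C\in c(U)}\min\{r_C,N\},\qquad h_S=\epsilon^{|S|}\frac{A_S}{B_S}.$$

Since $P,Q\in\mathcal P(D)$, we have $r_U=\prod_{C\in c(U)}r_C$. In particular $A_S\ge B_S\ge1$.

Let $\mathsf E_v$ integrate $x_v$ against $P_v$. These operators commute, and we write $\mathsf E_U=\prod_{v\in U}\mathsf E_v$. Set

$$t_S=\Big(\prod_{v\in S}(\mathrm{Id}-\mathsf E_v)\Big)h_S,\qquad f=\sum_{S\subseteq V}t_S,\qquad R=fP .$$

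*Step 1: marginals.* For $v\in S$ we have $\mathsf E_vt_S=0$. Because $P$ is a product, the marginal of the signed measure $R$ on $J\subseteq V$ therefore has density $f_J=\sum_{S\subseteq J}t_S$ with respect to $P_J$. Its total mass is $f_\varnothing=1$.

If $S,S'$ are disjoint and non-adjacent, then $A_{S\cup S'}=A_SA_{S'}$ and $B_{S\cup S'}=B_SB_{S'}$. Hence $t_{S\cup S'}=t_St_{S'}$. It follows that $f_{J\cup J'}=f_Jf_{J'}$ for disjoint non-adjacent $J,J'$. Thus $R\in\mathcal P(D)$ provided $f\ge0$.

*Step 2: positivity.* Expanding the operators gives

$$f=\sum_{T\subseteq V}\ \sum_{U\subseteq V\setminus T}(-1)^{|U|}\,\mathsf E_Uh_{T\cup U}.$$

We have $B_{T\cup U}\ge B_T$, and $B_T$ does not depend on $x_U$. Also $\mathsf E_Ur_{T'\cup U'}=r_{T'}$ for $T'\subseteq T$ and $U'\subseteq U$, so $\mathsf E_UA_{T\cup U}=2^{|U|}A_T$. Therefore

$$0\le\mathsf E_Uh_{T\cup U}\le(2\epsilon)^{|U|}h_T .$$

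Separating the term $U=\varnothing$, the inner sum is at least $(2-(1+2\epsilon)^n)h_T\ge(2-\sqrt e)h_T\ge h_T/3$. Keep only $T=\varnothing$, or only $T=V$, and use $B_V\le2^ne^{\Psi_N}$. This gives

$$f\ge\frac13,\qquad f\ge\frac{r_V\,e^{-\Psi_N}}{3(8n)^n}. \tag{6}$$

*Step 3: closeness to $P$.* If $A_S(x)\ne B_S(x)$, some connected $C\subseteq S$ has $r_C(x)>N$, and then $B_S(x)\ge N$. Hence, at every point,

$$0\le h_S-\epsilon^{|S|}\le\epsilon^{|S|}A_S/N .$$

For $S\ne\varnothing$, subtracting a constant from $h_S$ does not change $t_S$. Each $\mathrm{Id}-\mathsf E_v$ has norm at most $2$ on $L^1(P)$, and $\mathbb E_PA_S=2^{|S|}$. So $\mathbb E_P|t_S|\le(4\epsilon)^{|S|}/N$, and summing gives $\mathbb E_P|f-1|\le(e-1)/N$. By the first part of (6),

$$\mathrm{KL}(P\|R)\le\mathbb E_P\frac{1-f}{f}\le3\,\mathbb E_P(1-f)_+=\frac32\mathbb E_P|f-1|\le\frac{2.6}{N}.$$

By the second part, $\mathrm{KL}(Q\|R)\le\mathbb E_Q\Psi_N+n\log(8n)+\log3$. Substituting $R$ in (2) completes the proof. □

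**Proof of Corollary 4.** Here $\Psi_N(Y)=\max_U\sum_{C\in c(U)}\min\{|C|,k\}\log q$. Trimming each oversized component to $k$ vertices preserves this sum, so the maximum is $(n-\varphi_k(D))\log q$. Apply Theorem 3 and (4). □

**Proof of Remark 5.** (a) For $|C|\le k$, use $e_C=r_C(Y)$ in the lower bound and remove the cap in $B_S$. Steps 1–3 are unchanged. For $0<|S|\le k$ we now have $A_S=B_S$ and $t_S=0$, so $R$ has the required marginals.

(b) Construct $\nu'$ by applying the proof to $(\nu,Q)$. Generate $R$ as $P$ is generated, but take the vector of replacement symbols from $\nu'$. Then $R\in\mathcal P(D)$ and $R\ge\kappa^n\nu'$. By data processing, $\mathrm{KL}(P\|R)\le\mathrm{KL}(\nu\|\nu')$.

The function $\Psi_N$ for $\nu$ exceeds that for $P$ by at most $\max_U\sum_{C\in c(U)}(\log(P_C/\nu_C))_+$. Each such sum equals $\log(P_{U'}/\nu_{U'})$ for a union $U'$ of components, and so is at most $n\log(1/\kappa)$. □

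### A.4 PROOF OF LEMMA 7

*Step 1: weights.* We claim there are $\pi_v\ge0$ with

$$\sum_v\pi_v\ge\varphi_k(D),\qquad\sum_{v\in S}\pi_v\le|\partial S|\quad\text{whenever }|S|\le k. \tag{7}$$

Maximise $\sum_v\pi_v$ under the second set of constraints. The dual linear programme minimises $\sum_{|S|\le k}z_S|\partial S|$ over $z\ge0$ with $\sum_{S\ni v}z_S\ge1$ for all $v$.

Take an optimal $z$. Give each $S$ an independent exponential clock of rate $z_S$, and assign each vertex to the earliest set containing it. The ends of an edge $uv$ are separated only if the earliest set meeting $\{u,v\}$ contains exactly one of them. This has probability at most $\sum_{S:\,uv\in\partial S}z_S$. Deleting one end of each separated edge leaves components of size at most $k$. So $\varphi_k(D)$ is at most the value of the programme, which proves (7).

*Step 2: random maps.* Let $d_v\ge1$ be the degree of $v$. By (7), $\pi_v\le d_v$. Put $\gamma=e^{-m/10}$. Independently for each $v$:

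- draw $s_v\sim\mathrm{Bin}(md_v,\ \pi_v/(8d_v))$ and set $\ell'_v=md_v/2+s_v\le3m\Delta/2$;
- draw independent uniform $\ell'_v\times m$ binary matrices $H_{v,e}$ for $e\ni v$, and set $\sigma_v=\sum_{e\ni v}H_{v,e}\,\omega_e$;
- declare $v$ *kept* with probability $1-\gamma$, independently of these choices.

Call a nonempty connected $S$ with $|S|\le k$ *bad* if all its vertices are kept and $\sum_{v\in S}y_v^\top\sigma_v\equiv0$ for some vectors $y_v$, all nonzero.

Fix such vectors. For each edge $e$ meeting $S$, the coefficient of $\omega_e$ is uniform on $\mathbb F_2^m$, independently over edges. There are $(\sum_{v\in S}d_v+|\partial S|)/2$ such edges, and at most $2^{\sum_{v\in S}\ell'_v}$ choices of vectors. Since $\mathbb E2^{s_v}\le e^{m\pi_v/8}$, a union bound and (7) give

$$\Pr(S\text{ bad})\le(1-\gamma)^{|S|}\,2^{-m|\partial S|/2}\,e^{m|\partial S|/8}\le(1-\gamma)^{|S|}\gamma^{2|\partial S|}.$$

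*Step 3: removing bad sets.* Let $b(S)$ be the number of vertices outside $S$ adjacent to it. By hypothesis $S$ is not a component of $D$, so $|\partial S|\ge\max\{1,b(S)\}$. Therefore

$$\Pr(S\text{ bad})\le\gamma\cdot(1-\gamma)^{|S|}\gamma^{b(S)}.$$

The factor $(1-\gamma)^{|S|}\gamma^{b(S)}$ is the probability that $S$ is a component of the kept vertices. These events are disjoint as $S$ ranges over sets containing $v$. So $v$ lies in a bad set with probability at most $\gamma$.

Set $\ell_v=0$, discarding $\sigma_v$, if $v$ is not kept or lies in a bad set. Otherwise set $\ell_v=\ell'_v$. Then

$$\mathbb E\sum_v\ell_v\ge m|E|+\frac m8\sum_v\pi_v-2\gamma n\cdot\frac{3m\Delta}2,$$

so some outcome satisfies property 2.

If property 1 failed, there would be a nontrivial linear relation among the surviving $\sigma_v$ with $v\in S$. Different components of its support involve disjoint edges, so each carries a relation of its own. Each is therefore bad, contradicting the survival of its vertices. □

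### A.5 PROOF OF THEOREM 6

Components with at most $k$ vertices can be given independent uniform symbols and ignored, so assume there are none. Let $m$ be the largest even integer not exceeding $(\log_2q)/(3\Delta)$. As $q\ge2^{12\Delta}$,

$$\frac{\log q}{6\Delta}\le m\log2\le\frac{\log q}{3\Delta},\qquad e^{-m/10}\le q^{-1/(42\Delta)},\qquad e\Delta\le q^{1/4}.$$

Apply Lemma 7. Choose a set $K_v$ of $2^{\ell_v}\le\sqrt q$ symbols and identify it with $\mathbb F_2^{\ell_v}$, with the symbol $0$ as the zero vector. Define $R$ by drawing the edge shocks and then, independently at each vertex, doing the following.

1. With probability $|K_v|/q$, output $\sigma_v$. Otherwise output a uniform symbol outside $K_v$.
2. With probability $1/q$, overwrite the result by a uniform symbol.

Non-adjacent sets use disjoint shocks, so $R\in\mathcal P(D)$.

*The all-zero vector is likely.* Consider the event that every $\omega_e$ is zero, every vertex outputs $\sigma_v$, and nothing is overwritten. It shows that

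$$\log\frac{R(0)}{P(0)}\ge\Big(\sum_v\ell_v-m|E|\Big)\log2-\frac{2n}q\ge\Big(\frac{\varphi_k(D)}{48\Delta}-2nq^{-1/(42\Delta)}\Big)\log q .$$

*The law is close to $P$.* For a vector $x$, let $J(x)$ be the union of the components of $\{v:x_v\in K_v\}$ that have more than $k$ vertices. Condition on an overwritten set containing $J(x)$. By property 1, the conditional probability of $x$ is exactly $q^{-n}$. Hence $R(x)\ge q^{-|J(x)|}P(x)$.

A vertex of $J(x)$ lies in a connected set of $k+1$ vertices $u$, all with $x_u\in K_u$. Therefore

$$\mathrm{KL}(P\|R)\le\mathbb E_P|J|\log q\le n(e\Delta)^kq^{-(k+1)/2}\log q\le nq^{-k/4}q^{-1/2}\log q .$$

Since $\Lambda_N\ge\log(R(0)/P(0))-N\,\mathrm{KL}(P\|R)$ and $N\le q^{k/4}$, the theorem follows. □

### A.6 PROOF OF COROLLARY 8

*Part 1.* If $D$ is connected and $n>j$, every component left by an optimal deletion set is adjacent to that set. Hence $n\le(1+\Delta j)\varphi_j$.

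Apply Theorem 6 with $4k$ in place of $k$. Since $n\le5\Delta k\,\varphi_{4k}$, the assumption on $q$ bounds its error term by $\varphi_{4k}/(96\Delta)$. For the upper bound, use (4) and $n/k\le(\Delta+1)\varphi_k\le\varphi_k\log q$.

On the grid, deleting regularly spaced hyperplanes gives $\varphi_j=O_d(nj^{-1/d})$. Conversely, $|\partial S|\ge|S|^{1-1/d}$ whenever $|S|\le n/2$ (Bollobás & Leader, 1991). Summing over the remaining components gives $2d\,\varphi_j\ge(n-\varphi_j)j^{-1/d}$ for $j\le n/2$.

*Part 2.* The same summation gives $\varphi_{\lfloor n/2\rfloor}\ge hn/(\Delta+h)$. Apply Theorem 6 with $k=\lfloor n/2\rfloor$ and a sufficiently large constant $q$.

*Part 3.* For a hyperfinite family, choose first $k$ and then $N$ in (4). Otherwise there is $a>0$ such that, for every $k$, some member has $\varphi_k\ge an$. Fix $q\ge2^{12\Delta}$ with $3q^{-1/(42\Delta)}\le a/(96\Delta)$. Given $N$, choose $k$ with $q^{k/4}\ge N$. Theorem 6 then gives a member with $\Lambda_N\ge an\log q/(96\Delta)$. □

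### A.7 PROOF OF THEOREM 9

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/7$ and $d=\lfloor\Delta/2\rfloor+1\ge3$. Let $n'$ be the largest even integer with $n'd/2\le n$, so that $n'\le4n/(\Delta+1)$.

By Theorem 4.16 of Hoory et al. (2006), there is $c'=c'(d,\eta)>0$ such that, for large even $n'$, some $d$-regular graph $\Gamma$ on $n'$ vertices has $|\partial S|\ge(d-2-2\eta)|S|$ whenever $|S|\le k:=\lfloor c'n'\rfloor$. Each such $S$ spans at most $(1+\eta)|S|$ edges.

Let $D$ be the line graph of $\Gamma$, padded to $n$ vertices with fewer than $d$ isolated streams. Its maximum degree is $2d-2\le\Delta$. Set

$$b=\lceil g/\log2\rceil,\qquad\gamma=\eta/\Delta,\qquad m=\big\lceil(1+\eta)\big(b+\log_2(2e\Delta/\gamma)\big)\big\rceil .$$

*Linear maps.* Give each vertex $i$ of $\Gamma$ an independent uniform shock $\omega_i\in\mathbb F_2^m$. For a stream $v=\{i,j\}$, put $\sigma_v=H_{v,i}\omega_i+H_{v,j}\omega_j\in\mathbb F_2^b$, with independent uniform matrices.

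Call a connected set $F$ of streams spanning $s\le k$ vertices of $\Gamma$ *bad* if it carries a linear relation with all coefficient vectors nonzero. As in A.4, and because $s\ge|F|/(1+\eta)$,

$$\Pr(F\text{ bad})\le2^{b|F|-ms}\le\big(\gamma/(2e\Delta)\big)^{|F|}.$$

Summing over connected sets shows that each stream lies in a bad set with probability at most $\gamma$. Fix matrices for which at most $\gamma n$ streams do. Call these and the padding streams *exceptional*.

*The null law.* Activate the vertices of $\Gamma$ independently with probability $\rho=1/(e^2d)$. Given the shocks and activations, draw the streams independently as follows.

- An exceptional stream, or one with an inactive end, is drawn from $P_v$.
- Any other stream is drawn from $Q_v$ if $\sigma_v=0$, and from $(P_v-2^{-b}Q_v)/(1-2^{-b})$ otherwise.

The resulting law $R$ lies in $\mathcal P(D)$ and has marginals $P_v$.

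If all active clusters have at most $k$ vertices, the $\sigma_v$ in use are jointly uniform, since a relation among them would split into bad sets. The output then has law exactly $P$. A larger cluster occurs with probability at most $n'(ed)^k\rho^{k+1}\le n'e^{-k}$. Thus $R\ge(1-n'e^{-k})P$. For small enough $c$ and large $n$, this gives $N\,\mathrm{KL}(P\|R)\le1$ whenever $N\le e^{cn}$.

If all vertices are active and all shocks vanish, the non-exceptional streams follow $Q$. Hence $R\ge(\rho2^{-m})^{n'}e^{-g(\gamma n+d)}Q$, and

$$G_N\le n'\big(m\log2+\log(e^2d)\big)+g(\gamma n+d)+1 .$$

Here $m\log2\le(1+\eta)g+O_\eta(\log\Delta)$, and $\gamma n+d\le3\eta n/(\Delta+1)$ for large $n$. The coefficient of $gn/(\Delta+1)$ is therefore at most $4+7\eta=4+\varepsilon$, and the other terms are $O_\varepsilon(n\log\Delta/\Delta)$. □

### A.8 PROOF OF THEOREM 10

Let $R$ be any null law and put $\kappa=\mathrm{KL}(P\|R)$. The union of the graphs of $P$ and $R$ is a dependency graph for both, with maximum degree at most $d=2\Delta$. We work in this graph and write $\bar C$ for the closed neighbourhood of $C$.

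For weights on connected sets satisfying $|w(C)|\le\lambda^{|C|}$, define

$$Z_U(w)=\sum_{S\subseteq U}\prod_{C\in c(S)}w(C).$$

Expanding $L$ gives $\mathbb E_RL=Z_V(w_R)$, where $w_R(C)=\mathbb E_R\prod_{v\in C}u_v$. The same holds for $P$. Since $e^2d\lambda\le1/2$,

$$\sum_{j\ge1}(ed)^{j-1}(e\lambda)^j\le2e\lambda\le\frac1{d+2}. \tag{8}$$

*Stability.* We show by induction on $|U|$ that $0<Z_{U\setminus v}\le e^{1/(d+1)}Z_U$ for $v\in U$. Splitting on the component containing $v$ gives

$$Z_U=Z_{U\setminus v}+\sum_{C\subseteq U\text{ connected},\ v\in C}w(C)Z_{U\setminus\bar C}.$$

By induction, $0<Z_{U\setminus\bar C}\le e^{|C|}Z_{U\setminus v}$. So (8) yields $Z_U/Z_{U\setminus v}\ge(d+1)/(d+2)\ge e^{-1/(d+1)}$, as claimed.

It follows that $\partial\log Z_V/\partial w(C)=Z_{V\setminus\bar C}/Z_V$ lies in $(0,e^{|C|}]$. Integrate along the segment from $w_P$ to $w_R$ and apply Pinsker's inequality. With $\kappa_C=\mathrm{KL}(P_C\|R_C)$, we get

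$$\log\frac{\mathbb E_RL}{\mathbb E_PL}\le\sum_{C\text{ connected}}(e\lambda)^{|C|}\sqrt{2\kappa_C}.$$

*Summing the local divergences.* There are at most $n(ed)^{j-1}/j$ connected sets of size $j$. Each meets or is adjacent to at most $j(d+1)(ed)^{j-1}$ of them, itself included. So they can be split into that many classes of disjoint, non-adjacent sets.

Both laws factorise over each class, so the $\kappa_C$ in a class sum to at most $\kappa$. By Cauchy–Schwarz,

$$\sum_{|C|=j}\sqrt{2\kappa_C}\le(ed)^{j-1}\sqrt{2n(d+1)\kappa}.$$

Using (8) and $d+1\le3\Delta$,

$$\log\frac{\mathbb E_RL}{\mathbb E_PL}\le2e\lambda\sqrt{2n(d+1)\kappa}\le N\kappa+\frac{45\Delta\lambda^2n}{N}.$$

Combine this with $\mathrm{KL}(Q\|R)\ge\mathbb E_Q\log L-\log\mathbb E_RL$, which is (5). □

### A.9 PROOF OF PROPOSITION 11

We need only consider Markov laws $R$ with $\kappa=\mathrm{KL}(P\|R)<\infty$, and these have full support. Let $\kappa_v$ be the $P$-average of the divergence between the conditional laws of $x_v$ given its neighbours under $P$ and under $R$.

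The streams of an independent set are conditionally independent given the rest, under both laws. By the chain rule, their $\kappa_v$ sum to at most $\kappa$. A proper colouring then gives $\sum_v\kappa_v\le(\Delta+1)\kappa$.

Let $W$ be the set of vertices at which some conditional probability under $R$ differs from that under $P$ by a factor outside $[e^{-\eta},e^\eta]$. Such a difference has size at least $e^{-g}\eta/2$, and the neighbour configuration has $P$-probability at least $e^{-g\Delta}$. Pinsker's inequality gives $\kappa_v\ge\eta^2e^{-g(\Delta+2)}/2$ for $v\in W$. By the choice of $\eta$, it follows that $g|W|\le N\kappa$.

Changing one coordinate outside $W$ changes $\log(R/P)$ by at most $2\eta$. Averaging over those coordinates under $P(\cdot\mid x_W)$ gives, for every $x$,

$$\frac{R(x)}{P(x)}\le e^{2\eta n}\frac{R_W(x_W)}{P_W(x_W)}\le e^{2\eta n+g|W|}\le e^{2\eta n+N\kappa}.$$

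Hence $\mathrm{KL}(Q\|R)+N\kappa\ge\mathrm{KL}(Q\|P)-2\eta n$. □
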